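# A Short Proof of the Gromov–Wasserstein Bound for Spectrum-Preserving Graph Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening makes graphs cheaper to compare, but it also changes the distances between them. Chen, Yao, Yang, and Chen (2023) bounded the change of the squared Gromov–Wasserstein (GW) distance in terms of the spectrum that each graph loses. This note gives a short, self-contained proof of their theorem, with the same hypotheses and constants. The proof rests on two observations. First, when coarsening is read as a conditional expectation, the errors of the two graphs combine into one square, which can be dropped. Second, the main spectral estimate is bilinear in the eigenvalues, so it only needs to be checked for orthogonal projectors, where it is a count of ranks. The single-graph bound follows as a special case, and a two-node example shows that the leading constants are optimal.

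## 1 Introduction

Many learning tasks compare graphs with one another, and the cost of a comparison grows quickly with the number of nodes. *Graph coarsening* lowers this cost by collapsing each cluster of nodes to a supernode. The saving is useful only if the small graphs are about as far apart as the large ones.

Chen et al. (2023) proved a guarantee of this kind. Their main result (Theorem 4.4 there) bounds

$$
\bigl|\mathrm{GW}_2^2(G_1^{(c)},G_2^{(c)})-\mathrm{GW}_2^2(G_1,G_2)\bigr|
$$

by an expression that, for given numbers of clusters, depends on each partition only through one spectral difference $\Delta$. Hence the graphs of a dataset can be coarsened one at a time. Their proof is a matrix calculation supported by a chain of lemmas. It needs a norm bound for normalized transport plans, both halves of Ruhe's trace inequality, and eigenvalue interlacing for two matrices per graph.

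Most of these tools turn out to be unnecessary.

- We obtain the geometric half of the theorem by expanding two mean squared errors. No mixed error term has to be estimated, and no norm bound is needed.
- We obtain the main spectral estimate by reducing it to projectors. This step uses neither Ruhe's inequality nor interlacing. The whole proof invokes one eigenvalue inequality, once, and we include its short proof.
- We deduce the single-graph bound from the same argument, and show that the factors 1 and 2 in the two-graph bound cannot be lowered.

The theorems are stated in Section 4 and proved in full in Appendices A and B.

## 2 Related Work

The GW distance used here is due to Mémoli (2011), and was extended to general similarity matrices by Peyré et al. (2016) and Chowdhury & Mémoli (2019). Sturm (2012) developed its geometry as a minimal $L^2$ distance between kernels on a common probability space. We adopt that viewpoint.

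The closest earlier work is Chen et al. (2023), whose proof is the only one we know for the two-graph bound. We keep their method of comparing the two transport problems, which is to push a fine plan forward and to lift a coarse plan. Section 4.2 details what else is shared. Lifted plans also appear in Chowdhury et al. (2021), who use the triangle inequality to bound the change of the unsquared distance when clusters are replaced by representatives. Among later works, Taveras et al. (2025) minimize the distortion between one graph and its block average. Beier & Eckstein (2026) show that optimal GW quantizers are block averages, and express the optimal error as a difference of second moments.

The devices in our proof are classical. Block averaging as a conditional expectation is the stepping operator of graph limit theory (Lovász, 2012), and a related GW variance decomposition appears in Wilson et al. (2024). The square that we complete is the remainder in Euler's quadrilateral identity. Decomposing a matrix into nested projectors is a known route to von Neumann's trace inequality (see, e.g., Grigorieff, 1991). Here we apply that decomposition to the coarsening estimate as a whole.

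## 3 Notations and Preliminaries

The setting, and most of the symbols, are those of Chen et al. (2023). Eigenvalues are always listed in decreasing order, and PSD means symmetric positive semi-definite.

### 3.1 Graphs and coarsened graphs

A graph $G$ on $N$ nodes consists of a symmetric similarity matrix $S\in\mathbb R^{N\times N}$ and a probability vector $m$ with positive entries. Let $W=\operatorname{diag}(m)$.

Partition the nodes into $n$ nonempty clusters. Write $\pi(i)$ for the cluster of node $i$, $C_p\in\{0,1\}^{n\times N}$ for the membership matrix, and $c=C_pm$ for the cluster masses. Set

$$
\bar C_w=\operatorname{diag}(c)^{-1}C_pW,\qquad C_w=\operatorname{diag}(c)^{-1/2}C_pW^{1/2}.
$$

The coarsened graph $G^{(c)}$ has masses $c$ and similarity matrix $S^{(c)}=\bar C_wS\bar C_w^\top$, whose entries are the mass-weighted block averages of $S$. Since $C_wC_w^\top=I_n$, the matrix $\Pi=C_w^\top C_w$ is an orthogonal projector.

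Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $U=W^{1/2}SW^{1/2}$, and let $\lambda^{(c)}_1,\dots,\lambda^{(c)}_n$ be those of $U^{(c)}=C_wUC_w^\top$. The *spectral difference* is

$$
\Delta=\sum_{i=1}^n\bigl(\lambda_i-\lambda_i^{(c)}\bigr).
$$

Finally, let $\bar S=C_p^\top S^{(c)}C_p$, so that $\bar S(i,j)=S^{(c)}(\pi(i),\pi(j))$. The definitions give $W^{1/2}C_p^\top\bar C_w=\Pi W^{1/2}$, and therefore

$$
\bar U:=W^{1/2}\bar SW^{1/2}=\Pi U\Pi=C_w^\top U^{(c)}C_w. \tag{1}
$$

Thus the eigenvalues of $\bar U$ are the $\lambda_i^{(c)}$ together with $N-n$ zeros.

### 3.2 Gromov–Wasserstein distance as a mean squared error

For two graphs, a subscript $k\in\{1,2\}$ marks the objects attached to $G_k$. A transport plan $T\in\mathbb R_+^{N_1\times N_2}$ is a joint law with marginals $m_1$ and $m_2$. Draw $(X_1,X_2)$ and $(Y_1,Y_2)$ independently from $T$, and define the random variables

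$$
s_k=S_k(X_k,Y_k),\qquad \bar s_k=\bar S_k(X_k,Y_k),\qquad r_k=s_k-\bar s_k.
$$

In this language, the definition of the GW distance reads

$$
\mathrm{GW}_2^2(G_1,G_2)=\min_T\ \mathbb E\,(s_1-s_2)^2.
$$

Under every plan, $X_k$ and $Y_k$ are independent with law $m_k$. Hence the block average $\bar s_k$ is the conditional expectation of $s_k$ given $\pi_k(X_k)$ and $\pi_k(Y_k)$. It follows that $\mathbb E[r_k\bar s_k]=0$, and so

$$
\mathbb E[r_ks_k]=\mathbb E\,r_k^2=\mathbb E\,s_k^2-\mathbb E\,\bar s_k^2=\operatorname{Tr}\bigl(U_k^2-\bar U_k^2\bigr). \tag{2}
$$

The last step uses $\sum_{i,j}m_im_jS(i,j)^2=\operatorname{Tr}(U^2)$ and the same formula for $\bar S$ and $\bar U$.

## 4 Graph Coarsening from a Conditional Expectation View

We state the bounds in Section 4.1, compare the two proofs in Section 4.2, and test the constants in Section 4.3.

### 4.1 Graph distance before and after coarsening

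For an $N\times N$ PSD matrix $V$ with eigenvalues $\nu_1,\dots,\nu_N$, define

$$
\begin{aligned}
C_{U,n}&=\sum_{i=1}^n\lambda_i(\lambda_i-\lambda_{N-n+i})+\sum_{i=n+1}^N\lambda_i^2,\\
C_{U,V,n}&=\sum_{i=1}^n\lambda_i(\nu_i-\nu_{N-i+1})+\sum_{i=n+1}^N\lambda_i\nu_i.
\end{aligned}
$$

These constants depend on the partition only through $n$. Every term of $C_{U,n}$ is nonnegative when $S$ is PSD.

**Theorem 4.1** (Single graph; Chen et al., 2023, Theorem 4.2). *If $S$ is PSD, then*

$$
\mathrm{GW}_2^2(G,G^{(c)})\le\lambda_{N-n+1}\,\Delta+C_{U,n}.
$$

The main theorem concerns two graphs, each with its own partition.

**Theorem 4.2** (Two graphs; Chen et al., 2023, Theorem 4.4). *Let $S_1$ and $S_2$ be PSD, and let $T^*$ be any optimal plan between $G_1$ and $G_2$. Put*

$$
P=W_1^{-1/2}T^*W_2^{-1/2},\qquad V_1=PU_2P^\top,\qquad V_2=P^\top U_1P.
$$

*Denote the eigenvalues of $V_k$ by $\nu_{k,i}$, and set*

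$$
\alpha_k=\lambda_{k,N_k-n_k+1}\,\Delta_k+C_{U_k,n_k},\qquad
\beta_k=\nu_{k,N_k-n_k+1}\,\Delta_k+C_{U_k,V_k,n_k}.
$$

*Then*

$$
-(\alpha_1+\alpha_2)\ \le\ \mathrm{GW}_2^2(G_1^{(c)},G_2^{(c)})-\mathrm{GW}_2^2(G_1,G_2)\ \le\ 2(\beta_1+\beta_2). \tag{3}
$$

*In particular,*

$$
\bigl|\mathrm{GW}_2^2(G_1^{(c)},G_2^{(c)})-\mathrm{GW}_2^2(G_1,G_2)\bigr|\le\max\{\alpha_1+\alpha_2,\ 2(\beta_1+\beta_2)\}. \tag{4}
$$

**Remark 4.3.** (i) Inequality (4) is the published statement. The signed form (3) can also be read from the original proof. (ii) Only the spectral half of our argument uses the PSD assumption. The geometric half, Lemma B.1, holds for all symmetric similarity matrices.

### 4.2 Comparison with the original proof

Both proofs pass through the traces $\operatorname{Tr}(U_k^2-\bar U_k^2)$ and $\operatorname{Tr}[(U_k-\bar U_k)V_k]$. The inequalities in our two lemmas are therefore implicit in Appendix E of Chen et al. (2023), and our proof of Lemma B.2(i) is their interlacing estimate written as one identity. The simplification lies in the other steps.

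| Step | Chen et al. (2023) | This note |
|---|---|---|
| Cost of a plan | Loss decomposition and a Hadamard product identity, giving three traces | The definition, read as an expectation |
| Coarsening both graphs | Telescoping, then a bound on the mixed remainder by Cauchy–Schwarz, a lemma that $\lVert P\rVert\le1$, a Frobenius norm identity, and $2ab\le a^2+b^2$ | One completed square, (6) |
| The term $\beta_k$ | Compression of $V_k$, both halves of the inequality of Ruhe (1970), and interlacing for $U_k$ and $V_k$ | Bilinearity and a count of ranks |
| Single graph | A separate trace calculation | A special case of the two lemmas |

### 4.3 A two-node example

Take two graphs with masses $(\frac12,\frac12)$, and let $S_1=2I_2$ and $S_2=2tI_2$ with $t\ge0$. Merge the two nodes of $G_1$ and leave $G_2$ unchanged.

A plan $T$ costs $2+2t^2-8t\sum_{i,j}T_{ij}^2$. Its entries are at most $\frac12$ and sum to 1, so $T^*=I_2/2$ is optimal, with cost $2(1-t)^2$. The coarsened pair has only one plan, with cost $1-2t+2t^2$.

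Here $U_1=V_2=I_2$, $U_2=V_1=tI_2$, and $\Delta_1=\Delta_2=0$. Hence $\alpha_1=1$, $\beta_1=t$, and $\alpha_2=\beta_2=0$, so (3) becomes

$$
-1\le 2t-1\le 2t.
$$

The choice $t=0$ shows that the factor 1 in front of $\alpha_1+\alpha_2$ in (4) is optimal. Letting $t\to\infty$ shows the same for the factor 2 in front of $\beta_1+\beta_2$.

## 5 Conclusions

We have reproved the GW coarsening bounds of Chen et al. (2023) at full strength. The decrease of the squared distance is controlled by a variance decomposition, and the increase by a completed square. The resulting traces are bounded by one use of interlacing and one inequality between projectors.

## References

- Beier, F. and Eckstein, S. Gromov–Wasserstein quantization and clustering: Structure, rates, and algorithms. arXiv:2608.11016, 2026.
- Chen, Y., Yao, R., Yang, Y., and Chen, J. A Gromov–Wasserstein geometric view of spectrum-preserving graph coarsening. In *ICML*, 2023. arXiv:2306.08854.
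- Chowdhury, S. and Mémoli, F. The Gromov–Wasserstein distance between networks and stable network invariants. *Information and Inference*, 8(4):757–787, 2019.
- Chowdhury, S., Miller, D., and Needham, T. Quantized Gromov–Wasserstein. arXiv:2104.02013, 2021.
- Grigorieff, R. D. A note on von Neumann's trace inequality. *Mathematische Nachrichten*, 151:327–328, 1991.
- Lovász, L. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
- Mémoli, F. Gromov–Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11:417–487, 2011.
- Peyré, G., Cuturi, M., and Solomon, J. Gromov–Wasserstein averaging of kernel and distance matrices. In *ICML*, 2016.
- Ruhe, A. Perturbation bounds for means of eigenvalues and invariant subspaces. *BIT*, 10:343–354, 1970.
- Sturm, K.-T. The space of spaces: Curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434, 2012.
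- Taveras, C. A., Segarra, S., and Uribe, C. A. Gromov–Wasserstein graph coarsening. arXiv:2511.08733, 2025.
- Wilson, M., Needham, T., and Srivastava, A. Fused Gromov–Wasserstein variance decomposition with linear optimal transport. arXiv:2411.10204, 2024.

## A Useful Facts

We use two textbook facts, recalled here with their standard proofs.

### A.1 Poincaré separation theorem

*For $1\le i\le n$, we have $\lambda_{N-n+i}\le\lambda_i^{(c)}\le\lambda_i$.*

The isometry $C_w^\top$ maps the span of the first $i$ eigenvectors of $U^{(c)}$ to an $i$-dimensional subspace of $\mathbb R^N$. By counting dimensions, this subspace shares a unit vector $x$ with the span of the last $N-i+1$ eigenvectors of $U$. Then $\lambda_i^{(c)}\le x^\top Ux\le\lambda_i$. Applying this to $-U$ gives the other inequality.

### A.2 Trace of a product

*If $0\preceq A\preceq I$ and $0\preceq B\preceq I$, then*

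$$
0\le\operatorname{Tr}(AB)\le\min\{\operatorname{Tr}A,\operatorname{Tr}B\}. \tag{5}
$$

Indeed, $\operatorname{Tr}(AB)=\lVert A^{1/2}B^{1/2}\rVert_F^2\ge0$. The same holds for the pairs $(A,I-B)$ and $(I-A,B)$, which gives the upper bound.

## B Proof of Theorem 4.1 and Theorem 4.2

We state two lemmas, deduce the theorems, and then prove the lemmas. Throughout, write

$$
D=\mathrm{GW}_2^2(G_1,G_2),\qquad D^{(c)}=\mathrm{GW}_2^2(G_1^{(c)},G_2^{(c)}).
$$

### B.1 A geometric lemma and a spectral lemma

**Lemma B.1.** *For symmetric $S_1$ and $S_2$, with $V_k$ defined as in Theorem 4.2,*

$$
-\sum_{k=1}^2\operatorname{Tr}\bigl(U_k^2-\bar U_k^2\bigr)\ \le\ D^{(c)}-D\ \le\ 2\sum_{k=1}^2\operatorname{Tr}\bigl[(U_k-\bar U_k)V_k\bigr].
$$

**Lemma B.2.** *If $U$ and $V$ are PSD, then*

(i) $\operatorname{Tr}(U^2-\bar U^2)\le\lambda_{N-n+1}\,\Delta+C_{U,n}$,

(ii) $\operatorname{Tr}[(U-\bar U)V]\le\nu_{N-n+1}\,\Delta+C_{U,V,n}$.

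### B.2 Proof of the theorems

For Theorem 4.1, take $G_1=G$ with its given partition, and take $G_2=G^{(c)}$ partitioned into singletons. Then $D^{(c)}=0$ and $\bar U_2=U_2$. The left inequality of Lemma B.1 gives $\mathrm{GW}_2^2(G,G^{(c)})\le\operatorname{Tr}(U^2-\bar U^2)$, and Lemma B.2(i) finishes the proof.

For Theorem 4.2, the matrices $U_k$ and $V_k$ are PSD because $S_1$ and $S_2$ are. Substituting Lemma B.2 into Lemma B.1 gives (3), and hence (4). ∎

### B.3 Proof of Lemma B.1

**Upper bound.** Sample from $T^*$. The law of $(\pi_1(X_1),\pi_2(X_2))$ is a plan between the coarsened graphs, and its cost is $\mathbb E(\bar s_1-\bar s_2)^2$. Substituting $\bar s_k=s_k-r_k$, and then using $\mathbb E[r_ks_k]=\mathbb E\,r_k^2$ from (2), we get

$$
\begin{aligned}
D^{(c)}-D&\le\mathbb E(\bar s_1-\bar s_2)^2-\mathbb E(s_1-s_2)^2\\
&=\mathbb E(r_1-r_2)^2-2\,\mathbb E[(r_1-r_2)(s_1-s_2)]\\
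&=2\,\mathbb E[r_1s_2]+2\,\mathbb E[r_2s_1]-\mathbb E(r_1+r_2)^2.
\end{aligned}\tag{6}
$$

Drop the last term. Since $T^*S_2(T^*)^\top=W_1^{1/2}V_1W_1^{1/2}$,

$$
\mathbb E[r_1s_2]=\operatorname{Tr}\bigl[(S_1-\bar S_1)\,T^*S_2(T^*)^\top\bigr]=\operatorname{Tr}\bigl[(U_1-\bar U_1)V_1\bigr].
$$

Exchanging the two graphs gives the corresponding formula for $\mathbb E[r_2s_1]$.

**Lower bound.** Draw a pair of clusters from an optimal plan between $G_1^{(c)}$ and $G_2^{(c)}$. Then independently draw one node from each of these clusters, with probability proportional to its mass. In either graph, node $i$ is drawn with probability $c_{\pi(i)}\cdot m_i/c_{\pi(i)}=m_i$. This procedure therefore defines a plan between $G_1$ and $G_2$, under which $\mathbb E(\bar s_1-\bar s_2)^2=D^{(c)}$.

Condition on the clusters of $X_1,X_2,Y_1,Y_2$. The four nodes are then independent, each distributed in proportion to mass within its cluster. Thus $r_1$ and $r_2$ are conditionally independent with mean zero, while $\bar s_1-\bar s_2$ is constant. All cross terms vanish, so

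$$
D\le\mathbb E\bigl((\bar s_1-\bar s_2)+r_1-r_2\bigr)^2=D^{(c)}+\mathbb E\,r_1^2+\mathbb E\,r_2^2.
$$

Now apply (2). ∎

### B.4 Proof of Lemma B.2

**(i)** By (1), the right side minus the left side equals

$$
\sum_{i=1}^n\Bigl[\bigl(\lambda_i-\lambda_i^{(c)}\bigr)\bigl(\lambda_{N-n+1}-\lambda_{N-n+i}\bigr)+\lambda_i^{(c)}\bigl(\lambda_i^{(c)}-\lambda_{N-n+i}\bigr)\Bigr].
$$

Every factor is nonnegative, by Appendix A.1 and $\lambda_1\ge\dots\ge\lambda_N\ge0$.

**(ii)** Put $\theta=\nu_{N-n+1}$. By (1), we have $\Delta=\sum_{i=1}^n\lambda_i-\operatorname{Tr}(\Pi U\Pi)$, so the claim rearranges to

$$
\operatorname{Tr}(UV)+\operatorname{Tr}\bigl[\Pi U\Pi\,(\theta I-V)\bigr]\ \le\ \sum_{i=1}^N\lambda_i\nu_i+\sum_{i=1}^n\lambda_i(\theta-\nu_{N-i+1}). \tag{7}
$$

Fix $\Pi$ and ordered orthonormal eigenbases of $U$ and $V$, and let the eigenvalues vary. Since $\theta$ is a coordinate of $\nu$, both sides of (7) are bilinear in $(\lambda,\nu)$. Every decreasing nonnegative vector is a nonnegative combination of the vectors $(1,\dots,1,0,\dots,0)$. It therefore suffices to prove (7) when $U$ and $V$ are orthogonal projectors, say of ranks $p$ and $q$.

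By (5), the first trace is at most $\min\{p,q\}$, which is the first sum. For the second trace and the second sum there are two cases.

- If $q\le N-n$, then $\theta=0$ and the sum is zero. The trace is $-\operatorname{Tr}(\Pi U\Pi\,V)\le0$.
- If $q>N-n$, then $\theta=1$ and the sum is $\min\{n,p,N-q\}=\min\{p,N-q\}$. The matrices $\Pi U\Pi$ and $I-V$ lie between $0$ and $I$, with traces $\operatorname{Tr}(U\Pi)\le p$ and $N-q$. By (5), the trace of their product is at most $\min\{p,N-q\}$.

This proves (7). ∎
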